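# A Direct Proof of Minimax Optimality for the One-Sided Huber Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sided Huber estimator is used to recover signals from data with large positive outliers, such as calcium imaging movies. Inan, Erdogdu and Schnitzer studied it for standard normal noise in which a known fraction of the samples is replaced by contamination lying at or above the clipping threshold. They showed that it is asymptotically unbiased, and that it has the smallest worst-case asymptotic variance among location M-estimators with non-decreasing score. Their proof follows Huber's method of constructing a least favorable distribution. In this work, we prove the full result without that construction. We move the contamination to infinity, after which one chain of two inequalities gives the lower bound, its attainment, and the uniqueness of the optimal score up to scale. We also show that the estimator remains minimax when the contamination must have a compactly supported $C^1$ density, although it then belongs to no saddle point.

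## 1 Introduction

In many measurements, gross errors have a known sign. In calcium imaging, for example, light from neuropil and from overlapping cells adds to the signal of the cell under study. Inan, Erdogdu and Schnitzer [6] therefore proposed an M-estimator that clips only large positive residuals, and built the cell extraction algorithm EXTRACT on it. Their main theorem states that this *one-sided Huber* estimator is asymptotically unbiased and minimax in a normal model with sufficiently large positive contamination.

The standard route to such a theorem is due to Huber [5]. One constructs a distribution for which the candidate is the maximum likelihood estimator, verifies that this distribution lies in the model, and applies the information inequality there. The proof in [6] takes this route, and evaluates the variance of the candidate by a separate computation. We know of no proof of the one-sided result that proceeds differently.

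In this work, we give a proof in which no least favorable distribution has to be found. The main observation is that the equation defining the threshold is a balance condition: what clipping removes from the normal samples equals, on average, what the outliers contribute. A non-decreasing score is largest at infinity, so this balance lets us charge the clipped part of the normal noise to outliers placed at infinity. The Cauchy–Schwarz inequality then finishes the proof. Both steps are equalities for the one-sided Huber score, so its variance needs no separate computation.

Section 2 states the theorem and compares the two arguments. Section 3 gives a complement for bounded contamination, which the proof of the theorem does not use. Complete proofs are in the supplementary material.

## 2 Minimax M-Estimation under One-Sided Contamination

In this section, we fix the model of [6] and state its minimax theorem.

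### 2.1 Model & Notation

Let $Z$ be a standard normal variable with distribution function $\Phi$ and density $g$, and fix $\epsilon\in(0,1)$. We observe $y_i=\beta^*+\sigma_i$, where the $\sigma_i$ are independent with distribution

$$F=(1-\epsilon)\Phi+\epsilon H. \tag{1}$$

Let $\Psi$ be the set of all non-decreasing functions $\psi:\mathbb R\to\mathbb R$. A score $\psi\in\Psi$ defines an estimate $\hat\beta$ through $\sum_i\psi(y_i-\hat\beta)=0$. As in [6], the estimator is *asymptotically unbiased* at $F$ when $\mathbb E_F[\psi]=0$, and its *asymptotic variance* is

$$V(\psi,F)=\frac{\mathbb E_F[\psi^2]}{\mathbb E_F[\psi']^2}. \tag{2}$$

We set $V=\infty$ if the numerator is infinite or the denominator is zero.¹ Under a continuous density $f$, the mean of $\psi'$ is the Stieltjes integral $\int f\,d\psi$, so scores with jumps, such as those of quantiles, are included. Suprema of $V$ are taken over the $F$ for which (2) is defined. Our lower bounds use only continuous densities.

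### 2.2 The One-Sided Huber Score and the Minimax Theorem

**Definition 1** (*One-sided Huber* [6]). *Let $\kappa>0$ solve*

$$\Phi(\kappa)+\frac{g(\kappa)}{\kappa}=\frac1{1-\epsilon}, \tag{3}$$

*and put $\psi_0(y)=\min(y,\kappa)$, with $\psi_0'(y)=\mathbf 1\{y<\kappa\}$.*²

The left side of (3) has derivative $-g(\kappa)/\kappa^2$ and decreases from $\infty$ to $1$, so $\kappa$ exists and is unique. Throughout, we write

$$p=(1-\epsilon)\Phi(\kappa).$$

The theorem appears twice in [6]. Proposition 2.1 there allows every $H$ concentrated on $[\kappa,\infty)$. Proposition A.1 also requires $H$ to have finite Fisher information, and adds a converse for unbiasedness. The following statement covers both versions, and makes uniqueness explicit.

**Proposition 2.1.** *Let $\mathcal F$ consist of the distributions (1) with $H([\kappa,\infty))=1$, with or without the requirement that $H$ have finite Fisher information.*

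*(i) For an arbitrary distribution $H$ in (1), $\psi_0$ is asymptotically unbiased if and only if $H([\kappa,\infty))=1$.*

*(ii) We have $V(\psi_0,F)=1/p$ for every $F\in\mathcal F$, and*

$$\sup_{F\in\mathcal F}V(\psi,F)\ \ge\ \frac1p\qquad\text{for every }\psi\in\Psi,$$

*with equality exactly when $\psi$ is a positive multiple of $\psi_0$.*

We prove Proposition 2.1 in Section A.

Let us compare that proof with the earlier one. The argument of [6] evaluates the truncated second moment of the normal law to find $V(\psi_0,F)$. It then introduces a distribution $F_0$ with a normal body and an exponential tail, and matches $V(\psi_0,F)$ with the inverse Fisher information of $F_0$. However this argument is streamlined, it has to produce $F_0$ and show that $F_0\in\mathcal F$. That means checking that the implied contamination is non-negative, has mass one and, for the smaller class, has finite information.

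Our proof has none of these steps. It keeps one integration by parts and one use of Cauchy–Schwarz, and the only truncated moment it evaluates is $\mathbb E[(Z-\kappa)_+]$. In place of $F_0$ it uses translates of a fixed bump, whose shape is unrelated to the problem. What makes this possible is the monotonicity of $\psi$, a hypothesis of the theorem that the saddle point argument does not exploit.

We should note that the tools are classical. The integration by parts is Stein's identity [9]. Collins [1] studied which contamination maximizes the variance of a given score, and contamination at infinity is a familiar device, used for Huber scores in [2] among other places. The criterion that we obtain in the limit is a one-sided form of the tradeoff between variance and gross error sensitivity studied by Hampel [3, 4] and Rieder [7]. The clipping level in Rieder's minimax mean squared error problem obeys a two-sided version of our balance condition, and the correspondence of that problem with Huber's is described in [8]. Our contribution is the short argument by which these ideas give the one-sided theorem over all of $\Psi$. It relies on no result from these works.

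## 3 A Uniform Bound for Bounded Contamination

The proof of Proposition 2.1 disposes of scores that are unbounded above by using heavy-tailed contamination. A quantitative form of the same argument shows that such contamination is not needed.

Here and in the proofs we use the bump

$$h(y)=2\sin^2(\pi y)\,\mathbf 1\{0\le y\le1\}.$$

It is a $C^1$ density with Fisher information $\int_0^1 h'^2/h=\int_0^18\pi^2\cos^2(\pi y)\,dy=4\pi^2$. For $t\ge\kappa$, let $K_t$ have density $k_t(y)=h(y/t-1)/t$, which is supported on $[t,2t]$, and put $G_t=(1-\epsilon)\Phi+\epsilon K_t$.

**Proposition 3.1.** *For all $t\ge\kappa$ and all $\psi\in\Psi$,*

$$V(\psi,G_t)\ \ge\ \Big(\sqrt p+\frac{2\pi}{t}+\frac{2r_t}{\sqrt\epsilon}\Big)^{-2},\qquad r_t=\mathbb E\big[Z^2\mathbf 1\{Z>t\}\big]^{1/2}. \tag{4}$$

*Consequently, $\psi_0$ is minimax in $\Psi$, with value $1/p$, over the class of distributions (1) in which $H$ has a $C^1$ density with compact support in $[\kappa,\infty)$. However, there is no $F$ in this class at which $\psi_0$ minimizes $V(\cdot,F)$ over $\Psi$.*

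We prove Proposition 3.1 in Section B.

The bound (4) also settles a question about the definition of $V$. Following [6], formula (2) is evaluated at the true parameter. For a competitor with asymptotic bias $\theta$, one may prefer to use $V(\psi(\cdot-\theta),F)$. Since (4) is uniform in $\psi$ and $\Psi$ is closed under shifts, $\psi_0$ is minimax under this definition too.

## 4 Conclusion

We proved the minimax theorem of [6] for non-decreasing scores and contamination at or above the threshold, without constructing a least favorable distribution. Read as a balance condition, the threshold equation gives unbiasedness at once. With Stein's identity and the Cauchy–Schwarz inequality, it also gives the minimax variance and all scores that attain it.

## Footnotes

¹ The proof in [6] needs such a convention as well: for $\psi(y)=e^{\kappa y}$, the ratio (2) reads $\infty/\infty$ at its least favorable distribution.

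² The value of $\psi_0'(\kappa)$ matters only if $H$ has an atom at $\kappa$. Any other choice in $[0,1]$ lowers $V(\psi_0,F)$ for those $H$ and leaves its supremum unchanged.

# Supplementary Material

## A Proof of Proposition 2.1

Write $Z=\psi_0(Z)+W$, where $W=(Z-\kappa)_+$. Since $\mathbb E[W]=g(\kappa)-\kappa(1-\Phi(\kappa))$, equation (3) is the balance condition

$$(1-\epsilon)\,\mathbb E[W]=\epsilon\kappa. \tag{5}$$

**Bias.** For any $H$, (5) gives

$$\mathbb E_F[\psi_0]=-\epsilon\kappa+\epsilon\,\mathbb E_H[\psi_0]=-\epsilon\,\mathbb E_H[(\kappa-y)_+].$$

This vanishes exactly when $H([\kappa,\infty))=1$, which proves (i).

**Moving the contamination to infinity.** For $t\ge\kappa$, let $B_t$ have density $h(y-t)$, where $h$ is the bump of Section 3. These distributions, and their mixtures with non-overlapping supports, all have the Fisher information of $h$. They are therefore allowed in both versions of $\mathcal F$.

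It suffices to consider $\psi\in\Psi$ with $\sup_{\mathcal F}V(\psi,F)<\infty$. Such a $\psi$ is non-constant and has $\mathbb E[\psi(Z)^2]<\infty$. Its limit $\psi(\infty)$ is also finite. Otherwise we could choose points $t_j\ge\kappa$, at least one apart, with $\psi(t_j)\ge2^j$, and $H=\sum_{j\ge1}2^{-j}B_{t_j}$ would give $\mathbb E_H[\psi^2]=\infty$.

Define

$$\langle u,v\rangle=(1-\epsilon)\mathbb E[u(Z)v(Z)]+\epsilon\,u(\infty)v(\infty),\qquad \|u\|^2=\langle u,u\rangle,$$

and let $D(\psi)=(1-\epsilon)\int g\,d\psi>0$. As $t\to\infty$, we have $\mathbb E_{B_t}[\psi^2]\to\psi(\infty)^2$ and $0\le\mathbb E_{B_t}[\psi']\le2(\psi(\infty)-\psi(t))\to0$. Hence

$$\sup_{F\in\mathcal F}V(\psi,F)\ \ge\ \frac{\|\psi\|^2}{D(\psi)^2}. \tag{6}$$

The score $\psi_0$ is constant on $[\kappa,\infty)$, so it needs no limit: $V(\psi_0,F)=\|\psi_0\|^2/D(\psi_0)^2$ for every $F\in\mathcal F$.

**The main inequality.** Stein's identity³ states that $\int g\,d\psi=\mathbb E[Z\psi(Z)]$. We split $Z=\psi_0(Z)+W$, bound $W\psi(Z)$ by $W\psi(\infty)$, and use (5):

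$$
\begin{aligned}
D(\psi)&=(1-\epsilon)\mathbb E[\psi_0(Z)\psi(Z)]+(1-\epsilon)\mathbb E[W\psi(Z)]\\
&\le(1-\epsilon)\mathbb E[\psi_0(Z)\psi(Z)]+\epsilon\kappa\,\psi(\infty)
\ =\ \langle\psi_0,\psi\rangle\ \le\ \|\psi_0\|\,\|\psi\|.
\end{aligned}\tag{7}
$$

For $\psi=\psi_0$ both inequalities are equalities, because $\psi_0(Z)=\psi_0(\infty)$ whenever $W>0$. Thus $\|\psi_0\|^2=D(\psi_0)=p$, and $V(\psi_0,F)=1/p$ on $\mathcal F$. For general $\psi$, (7) now says that the right side of (6) is at least $1/p$.

Finally, if the supremum in (6) equals $1/p$, then Cauchy–Schwarz is tight in (7). So $\psi=c\psi_0$ almost everywhere for some $c>0$, and hence everywhere, since $\psi$ is monotone and $\psi_0$ is continuous. Conversely, positive scaling does not change $V$. This proves (ii). ∎

³ The identity holds for every non-decreasing $\psi$ with $\mathbb E[\psi(Z)^2]<\infty$. Insert $g(y)=\int_y^\infty zg(z)\,dz$ for $y>0$ and $g(y)=\int_{-\infty}^y|z|g(z)\,dz$ for $y\le0$. Tonelli's theorem gives $\int g\,d\psi=\mathbb E[Z(\psi(Z)-\psi(0+))]=\mathbb E[Z\psi(Z)]<\infty$.

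## B Proof of Proposition 3.1

We keep the notation of Section A. We may assume that $\psi$ is non-constant and that $N^2=\mathbb E_{G_t}[\psi^2]$ is finite. Put $m=\mathbb E_{K_t}[\psi]$. By Stein's identity and (5),

$$\mathbb E_{G_t}[\psi']=\mathbb E_{G_t}[\psi_0\psi]+\epsilon\int k_t\,d\psi+(1-\epsilon)\mathbb E[W(\psi(Z)-m)]. \tag{8}$$

The first term is at most $\sqrt p\,N$, since $\mathbb E_{G_t}[\psi_0^2]=p$. For the second, integration by parts and Cauchy–Schwarz give

$$\epsilon\int k_t\,d\psi=-\epsilon\int k_t'\,\psi\,dy\le\epsilon\,\frac{2\pi}{t}\,\mathbb E_{K_t}[\psi^2]^{1/2}\le\frac{2\pi}{t}N.$$

For the third, monotonicity gives $\psi(Z)\le m$ on $\{Z\le t\}$, so only the event $\{Z>t\}$ can contribute positively. On this event $0\le W\le Z$, so the term is at most

$$(1-\epsilon)\,r_t\Big(\mathbb E[\psi(Z)^2]^{1/2}+|m|\Big)\le(1-\epsilon)\,r_t\Big(\frac N{\sqrt{1-\epsilon}}+\frac N{\sqrt\epsilon}\Big)\le\frac{2r_t}{\sqrt\epsilon}N.$$

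Adding the three bounds proves (4). Every $G_t$ lies in the stated class, the right side of (4) tends to $1/p$, and $V(\psi_0,\cdot)=1/p$ on the class. Hence $\psi_0$ is minimax there.

For the last claim, take $F$ in the class and a point $b>\kappa$ to the right of the support of $H$. Put $\chi(y)=(y-b)_+$, so that $\psi_0+s\chi\in\Psi$ for $s\ge0$. Using $\mathbb E_F[\psi_0^2]=\mathbb E_F[\psi_0']=p$ and Stein's identity, we obtain

$$\frac{d}{ds}\log V(\psi_0+s\chi,F)\Big|_{s=0}=\frac2p\Big(\mathbb E_F[\psi_0\chi]-\mathbb E_F[\chi']\Big)=\frac{2(1-\epsilon)}p\,\mathbb E[(\kappa-Z)\chi(Z)]<0.$$

So $\psi_0+s\chi$ has smaller variance than $\psi_0$ at $F$ for small $s>0$. ∎
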